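# Sharp Stability Estimates for Semilinear Parabolic Optimal Control Problems with Rough Perturbations of the Initial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how locally optimal solutions of a tracking problem for a semilinear heat equation in dimension $n\le 3$ react to a perturbation $\phi$ of the initial datum. The derivative of the nonlinearity is bounded from below, but its growth is unrestricted. The perturbation may be unbounded: we only require $\phi\in L^1(\Omega)$ and $|\phi|\in H^1(\Omega)^*$. With a Tikhonov term, we assume the usual second order sufficient condition. Without it, we assume bounded controls and quadratic growth of the objective in the state.

In both cases the optimal states are Lipschitz stable in $L^2(Q)$ with respect to every $L^p(\Omega)$ that embeds in $H^1(\Omega)^*$. For uniformly bounded perturbations, the norm of $H^1(\Omega)^*$ suffices. With a Tikhonov term, the controls are stable in $L^2(Q)$ with respect to $L^p(\Omega)$, $p\ge1$, with exponent $\min\{1,p(n+2)/(2n)\}$. Without it, under a level set condition of order $\lambda$ on the adjoint state, they are stable in $L^1(Q)$ with exponent $2\lambda/(1+\lambda)$, in the same norms of $\phi$ as the states. Examples show the optimality of the range of $p$ for the states, of the exponent $5p/6$ for $n=3$ and $p<6/5$, and of the exponent $2\lambda/(1+\lambda)$ for the $H^1(\Omega)^*$-norm and $1/3\le\lambda\le1$.

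**Keywords** Semilinear parabolic equations · Optimal control · Lipschitz stability · Unbounded initial data · Bang-bang controls

**Mathematics Subject Classification** 35K58 · 49K20 · 49K40

## 1 Introduction

This paper deals with the family of control problems

$$(P_\phi)\quad \min_{u\in\mathcal U_{ad}} J_\phi(u):=\frac12\int_Q (y_u^\phi-y_Q)^2\,dx\,dt+\frac\gamma2\int_\Omega (y_u^\phi(T)-y_\Omega)^2\,dx+\frac\kappa2\int_Q u^2\,dx\,dt,$$

in which $\gamma,\kappa\ge0$, the state $y_u^\phi$ solves

$$\begin{cases}\partial_t y-\Delta y+f(x,t,y)=u&\text{in }Q=\Omega\times(0,T),\\ \partial_\nu y=0&\text{on }\Sigma=\Gamma\times(0,T),\\ y(0)=y_0+\phi&\text{in }\Omega,\end{cases}\tag{1.1}$$

and, for given $-\infty\le\alpha<\beta\le\infty$,

$$\mathcal U_{ad}=\{u\in L^3(Q):\alpha\le u\le\beta\ \text{a.e. in }Q\}.$$

For $\phi=0$ we write (P), $J$, and $y_u$. We fix a local minimizer $\bar u$ of (P) and ask two questions. At which rate do local minimizers $u_\phi$ of $(P_\phi)$ and their states approach $\bar u$ and its state? In how weak a norm can $\phi$ be measured?

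Our starting point is the work of Casas and Tröltzsch [6]. They assume second order sufficient conditions and a uniform $L^\infty(\Omega)$-bound on the perturbations. For $\kappa>0$ they prove $\|u_\phi-\bar u\|_{L^2(Q)}\le C\|\phi\|_{L^2(\Omega)}$ [6, Theorem 3.4]. For $\kappa=0$ they bound the error of the states by $C\|\phi\|_{L^2(\Omega)}^{1/2}$ [6, Theorem 4.4]. Under the level set condition (4.6) below, of order $\lambda\in(0,1]$, they bound the $L^1(Q)$-error of the controls by $C\|\phi\|_{L^2(\Omega)}^{2\lambda/(2+\lambda)}$ and by $C\|\phi\|_{L^\infty(\Omega)}^{\lambda}$. The corresponding exponents for the states are $(1+\lambda)/(2+\lambda)$ and $(1+\lambda)/2$ [6, Theorem 4.6].

We keep their assumptions on the data, drop the bound on $\phi$, and strengthen all three theorems. With an arbitrary fixed $M>0$, perturbations are measured by

$$\omega(\phi)=\|\phi\|_{H^1(\Omega)^*}+\big\|(|\phi|-M)^+\big\|_{H^1(\Omega)^*}.\tag{1.2}$$

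If $\|\phi\|_{L^\infty(\Omega)}\le M$, this is the norm of $H^1(\Omega)^*$. Without any such bound, Sobolev's embedding gives

$$\omega(\phi)\le C\|\phi\|_{L^p(\Omega)}\quad\text{for}\quad p\ge1\ (n=1),\qquad p>1\ (n=2),\qquad p\ge\tfrac65\ (n=3).\tag{1.3}$$

Section 3 treats $\kappa>0$ under the second order condition of [6]. Theorem 3.1 bounds the errors of controls and states by $L\omega(\phi)$. For uniformly bounded perturbations, the sum of these errors is also bounded from below by a multiple of $\omega(\phi)$. The controls are more stable than the states: among perturbations with $\omega(\phi)<\infty$, they are Lipschitz stable with respect to $L^1(\Omega)$ if $n\le2$, and Hölder stable with exponent $5/6$ if $n=3$.

Section 4 treats $\kappa=0$ with finite $\alpha,\beta$. Theorem 4.2 bounds the error of the states by $L\omega(\phi)$. It needs only quadratic growth of $J$ in the state. Under the additional condition (4.6), Theorem 4.3 bounds the error of the controls by $L_\lambda\omega(\phi)^{2\lambda/(1+\lambda)}$. For $\lambda=1$ this is a Lipschitz estimate, whereas [6] has the exponent $2/3$ in $L^2(\Omega)$. As in [6], all estimates compare a perturbed solution with the fixed reference solution.

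The closest later work is that of Domínguez Corella, Jork, and Volkwein [11]. They admit initial data in $L^2(\Omega)$ for $\kappa=0$ and work with quadratic growth, but they require $f'$ and $f''$ to be globally bounded. This excludes $y^3-y$ and $e^y$. Their stability analysis rests on a second difference of states [11, Lemma 3.7], which we use as well, and we claim no novelty for the $L^2(\Omega)$-estimate in their class of nonlinearities.

For $\kappa>0$ and an infinite horizon, Kunisch and Priyasad prove Lipschitz dependence on small initial data in $L^2(\Omega)$ for a restricted class of nonlinearities [12], and on data in $H^1(\Omega)$ [13]; see also [3]. Perturbations of the equation and of the objective are studied in [2, 10, 14], and Hölder estimates for the Navier–Stokes equations are given in [9]. We know of no earlier estimate for $(P_\phi)$ in norms weaker than $L^2(\Omega)$, or for unbounded perturbations without a growth condition on $f$.

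Our proofs follow the classical principle of combining a growth condition with a Lipschitz estimate for $J_\phi-J$; cf. [1, Proposition 4.32]. The new ingredient is the pointwise bound of Lemma 3.2. It uses no upper bound for the derivatives of $f$ on the set where the perturbed state is large.

Section 5 contains the examples. They show that the second term of (1.2) cannot be omitted and that the range of $p$ in (1.3) is exact for the states. They also show that the two Hölder exponents are optimal, the one for $\kappa=0$ when $1/3\le\lambda\le1$ and $\phi$ is measured by $\omega$.

## 2 Assumptions and Preliminary Results

The following hypotheses are those of [6].

**(A1)** $\Omega\subset\mathbb R^n$, $1\le n\le3$, is open and bounded with Lipschitz boundary $\Gamma$, and $0<T<\infty$.

**(A2)** $f:Q\times\mathbb R\to\mathbb R$ is measurable in $(x,t)$ and of class $C^2$ in $y$, and $f_y\ge-c_f$ for some $c_f\ge0$. On bounded sets of values $y$, uniformly in $(x,t)$, the derivatives $f_y,f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$. Moreover, $f(\cdot,\cdot,0)\in L^{\hat p}(0,T;L^{\hat q}(\Omega))$ with $\hat p,\hat q\ge2$ and $\frac1{\hat p}+\frac n{2\hat q}<1$.

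**(A3)** $y_0,y_\Omega\in L^\infty(\Omega)$, and $y_Q\in L^{\hat r}(0,T;L^{\hat s}(\Omega))$ with $\hat r,\hat s\ge2$ and $\frac1{\hat r}+\frac n{2\hat s}<1$.

**(A4)** If $\kappa=0$, then $\alpha$ and $\beta$ are finite.

We write $\|\cdot\|_p$ for the norm of $L^p(Q)$ or $L^p(\Omega)$, according to the domain of the function. We set $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$, $T_k=\operatorname{Proj}_{[-k,k]}$, and

$$(y,z)_\gamma=\int_Qyz\,dx\,dt+\gamma\int_\Omega y(T)z(T)\,dx,\qquad\|y\|_\gamma=(y,y)_\gamma^{1/2}.$$

For $\phi\in L^1(\Omega)$, the dual norm in (1.2) is understood as

$$\|\phi\|_*=\sup\Big\{\int_\Omega\phi z\,dx:\ z\in H^1(\Omega)\cap L^\infty(\Omega),\ \|z\|_{H^1(\Omega)}\le1\Big\}\in[0,\infty].$$

Since $z$ and $|z|$ have the same norm, $|\phi_1|\le\phi_2$ implies $\|\phi_1\|_*\le\|\phi_2\|_*$. The set of admissible perturbations is

$$\Phi=\{\phi\in L^1(\Omega):\omega(\phi)<\infty\}=\{\phi\in L^1(\Omega):\|\,|\phi|\,\|_*<\infty\}.$$

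All parabolic equations carry homogeneous Neumann conditions. Generic constants $C,c>0$ may depend on the data, on $M$, and on a bound $R$ for the $L^3(Q)$-norms of the controls. They never depend on $\phi$.

For bounded initial data we rely on [6, Theorems 2.1 and 2.2, Corollary 2.1].

**Theorem 2.1** *For $u\in L^3(Q)$ and $\phi\in L^\infty(\Omega)$, equation (1.1) has a unique solution in $W(0,T)\cap L^\infty(Q)$. Its $L^\infty(Q)$-norm is bounded on bounded subsets of $L^3(Q)\times L^\infty(\Omega)$. If $u_k\rightharpoonup u$ in $L^3(Q)$, then $y^\phi_{u_k}\to y^\phi_u$ in $L^\infty(Q)$. The maps $u\mapsto y_u\in W(0,T)\cap L^\infty(Q)$ and $J$ are of class $C^2$ on $L^3(Q)$, and*

$$J'(u)v=\int_Q(\varphi_u+\kappa u)v\,dx\,dt,\qquad J''(u)v^2=\|z_{u,v}\|_\gamma^2-\int_Q\varphi_uf_{yy}(x,t,y_u)z_{u,v}^2\,dx\,dt+\kappa\|v\|_2^2.\tag{2.1}$$

*Here the derivative $z=z_{u,v}$ of the state in direction $v$ and the adjoint state $\varphi=\varphi_u\in W(0,T)\cap L^\infty(Q)$ solve*

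$$\begin{aligned}\partial_tz-\Delta z+f_y(x,t,y_u)z&=v,&z(0)&=0,\\-\partial_t\varphi-\Delta\varphi+f_y(x,t,y_u)\varphi&=y_u-y_Q,&\varphi(T)&=\gamma(y_u(T)-y_\Omega).\end{aligned}$$

We call $\bar u\in\mathcal U_{ad}$ *stationary* if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\mathcal U_{ad}$, and we write $\bar y=y_{\bar u}$ and $\bar\varphi=\varphi_{\bar u}$. Stationary controls are bounded, because $\bar u=\operatorname{Proj}_{[\alpha,\beta]}(-\bar\varphi/\kappa)$ if $\kappa>0$.

Let $S(t)$ be the Neumann heat semigroup, and let $S\phi$ denote the function $t\mapsto S(t)\phi$ on $Q$. The operators $S(t)$ are symmetric, positivity preserving contractions on every $L^p(\Omega)$, and $S(t)1=1$. Furthermore,

$$\|S(t)\phi\|_q\le Ct^{-\frac n2(\frac1p-\frac1q)}\|\phi\|_p\qquad(1\le p\le q\le\infty,\ 0<t\le2T);\tag{2.2}$$

see [8, Sect. 2.4]. We introduce the mutually adjoint positive operators

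$$(Kg)(t)=\int_0^te^{c_f(t-s)}S(t-s)g(s)\,ds,\qquad(K^*g)(t)=\int_t^Te^{c_f(s-t)}S(s-t)g(s)\,ds.$$

By (2.2) and Hölder's inequality, $K^*|y_Q|\in L^\infty(Q)$ and

$$\|(Kg)(T)\|_1\le C\|g\|_1,\qquad\|Kg\|_\gamma\le C\|g\|_2,\qquad\|Kg\|_\infty+\|K^*g\|_\infty\le C\|g\|_3.\tag{2.3}$$

**Lemma 2.1** *Let $a\in L^\infty(Q)$, $a\ge-c_f$, and $g\in L^2(Q)$. If $z\in W(0,T)$ solves $\partial_tz-\Delta z+az=g$, then $|z|\le e^{c_ft}S|z(0)|+K|g|$.*

**Proof** The right-hand side $\zeta$ is nonnegative and satisfies $\partial_t\zeta-\Delta\zeta+a\zeta=|g|+(a+c_f)\zeta\ge|g|$. Apply the weak maximum principle to $\zeta\pm z$. $\square$

For bounded $\phi_1,\phi_2$, the lemma and the mean value theorem give

$$|y_{u_1}^{\phi_1}-y_{u_2}^{\phi_2}|\le e^{c_ft}S|\phi_1-\phi_2|+K|u_1-u_2|.\tag{2.4}$$

As usual, this defines the state for $\phi\in L^1(\Omega)$ by $y_u^\phi=\lim_{j\to\infty}y_u^{T_j\phi}$ in $C([0,T];L^1(\Omega))$, and (2.4) remains valid. By (2.2), the convergence is uniform on $\Omega\times(t_0,T)$ for each $t_0>0$. Hence $y_u^\phi$ is a bounded weak solution on each of these cylinders. It is the only such function in $C([0,T];L^1(\Omega))$ with initial value $y_0+\phi$, as one sees by applying (2.4) from time $t_0$ and letting $t_0\to0$.

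**Lemma 2.2** *For $\phi\in L^2(\Omega)$ we have*

$$c\|\phi\|_*\le\|S\phi\|_2\le\|S\phi\|_\gamma\le C\|\phi\|_*,\tag{2.5}$$

*and the last inequality also holds for $0\le\phi\in L^1(\Omega)$. Moreover, for every $\phi\in L^1(\Omega)$ there is a function $q_\phi\ge0$ with $\|q_\phi\|_{L^4(Q)}\le C\|\phi\|_1$ such that*

$$(S|\phi|,K|v|)_\gamma\le\int_Qq_\phi|v|\,dx\,dt\le C\|\phi\|_1\|v\|_2\qquad\forall v\in L^2(Q).\tag{2.6}$$

**Proof** Let $\mu_j$ be the Neumann eigenvalues and $\phi_j$ the Fourier coefficients of $\phi\in L^2(\Omega)$. Then $\|\phi\|_*^2=\sum_j\phi_j^2/(1+\mu_j)$. The integral $\int_0^Te^{-2\mu_jt}dt$ is comparable to $1/(1+\mu_j)$, and $e^{-2\mu_jT}\le C/(1+\mu_j)$. This proves (2.5). For $0\le\phi\in L^1(\Omega)$, apply (2.5) to $T_j\phi$ and use monotone convergence.

By (2.2) and (2.3), the first inequality of (2.6) holds with $q_\phi=K^*S|\phi|+C\|\phi\|_1$. Since $n\le3$,

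$$\|(K^*S|\phi|)(t)\|_4\le C\|\phi\|_1\int_t^T(2s-t)^{-9/8}ds\le Ct^{-1/8}\|\phi\|_1,$$

and $t^{-1/8}$ belongs to $L^4(0,T)$. $\square$

**Lemma 2.3** *Let $\phi\in\Phi$, $\psi=T_M\phi$, and $Z=S(|\phi|-M)^+$. If $\|u\|_3\le R$, then*

$$\|Z\|_\gamma+\|y_u^\psi-y_u\|_\gamma+\|y_u^\phi-y_u\|_\gamma\le C\omega(\phi).\tag{2.7}$$

*If $u_k\rightharpoonup u$ in $L^3(Q)$, then $\|y^\phi_{u_k}-y^\phi_u\|_\gamma\to0$. In particular, $J_\phi$ is finite and weakly sequentially lower semicontinuous on $L^3(Q)$.*

**Proof** The bound for $Z$ is (2.5). The function $w=y_u^\psi-y_u$ solves $\partial_tw-\Delta w+aw=0$, $w(0)=\psi$, with $-c_f\le a\le C$. Lemma 2.1 gives $|w-S\psi|\le CK|S\psi|$. Since $|\phi-\psi|=(|\phi|-M)^+$, it follows that $\|w\|_\gamma\le C\|\psi\|_*\le C\omega(\phi)$. By (2.4), $|y_u^\phi-y_u^\psi|\le CZ$, which completes (2.7).

For $j\ge M$ we have $|y_u^\phi-y_u^{T_j\phi}|\le CS(|\phi|-j)^+\le CZ$. By dominated convergence, $\|y_u^\phi-y_u^{T_j\phi}\|_\gamma\to0$ uniformly in $u$. Thus the convergence statement of Theorem 2.1 carries over to $\phi$ in the norm $\|\cdot\|_\gamma$. $\square$

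**Definition 2.1** Local minimizers of $(P_\phi)$ are understood in the norm of $L^3(Q)$. A control $u_\phi\in\mathcal U_{ad}$ is a *strong* local minimizer if $J_\phi(u_\phi)\le J_\phi(u)$ for all $u\in\mathcal U_{ad}$ with sufficiently small $\|y_u^\phi-y_{u_\phi}^\phi\|_\infty$. We abbreviate $y^\phi=y_{u_\phi}^\phi$.

**Remark 2.1** In [6], admissible controls belong to $L^\infty(Q)$. For finite $\alpha,\beta$ this is the same set. Otherwise we use $L^3(Q)$, because optimal controls for unbounded $\phi$ need not be bounded. Bounded admissible controls are dense in $\mathcal U_{ad}$, so the stationary controls of (P) are the same in both settings.

## 3 Lipschitz and Hölder Stability. Case $\kappa>0$

Let $\bar u$ be stationary. Its critical cone $C_{\bar u}$ consists of all $v\in L^2(Q)$ that vanish where $\bar\varphi+\kappa\bar u\ne0$ and satisfy

$$v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta.\tag{3.1}$$

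As in [6], the second order sufficient condition is

$$J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{3.2}$$

We put $\mathcal U_\rho=\{u\in\mathcal U_{ad}:\|u-\bar u\|_3\le\rho\}$ and introduce a second measure of the perturbation,

$$\vartheta(\phi)=\|\phi\|_1+\big\|(|\phi|-M)^+\big\|_1^{\frac{n+2}{2n}}.$$

**Theorem 3.1** *Let $\kappa>0$, and let $\bar u$ be stationary and satisfy (3.2). There are $\rho,L,\varepsilon_0>0$ such that the following holds for all $\phi\in\Phi$. Every local minimizer $u_\phi\in\mathcal U_\rho$ of $(P_\phi)$ satisfies*

$$\|u_\phi-\bar u\|_{L^2(Q)}\le L\min\{\omega(\phi),\vartheta(\phi)\},\qquad\|y^\phi-\bar y\|_\gamma\le L\,\omega(\phi).\tag{3.3}$$

*Such a local minimizer exists whenever $\min\{\omega(\phi),\vartheta(\phi)\}<\varepsilon_0$.*

The proof needs three lemmas. The first is a standard consequence of (3.2); the argument is that of [5].

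**Lemma 3.1** *Under the assumptions of Theorem 3.1, there are $\delta,\rho>0$ such that $J'(u)(u-\bar u)\ge\delta\|u-\bar u\|_2^2$ for all $u\in\mathcal U_\rho$.*

**Proof** Otherwise there are admissible $u_k\to\bar u$ in $L^3(Q)$ with $J'(u_k)(u_k-\bar u)<\rho_k^2/k$, where $\rho_k=\|u_k-\bar u\|_2>0$. We may assume $v_k=(u_k-\bar u)/\rho_k\rightharpoonup v$ in $L^2(Q)$.

The functions $y_u,\varphi_u\in L^\infty(Q)$ depend continuously on $u\in L^3(Q)$. By (2.1) and (A2), so does $J''(u)$ as a bounded bilinear form on $L^2(Q)$. The mean value theorem therefore yields

$$\rho_k^{-1}J'(\bar u)v_k+J''(\bar u)v_k^2\le o(1).$$

The first term is nonnegative and the second is bounded, so $J'(\bar u)v=0$. Since $v$ satisfies (3.1), we have $(\bar\varphi+\kappa\bar u)v\ge0$, and hence $v\in C_{\bar u}$.

The map $v\mapsto z_{\bar u,v}$ is compact in $L^2(Q)$, so $v\mapsto J''(\bar u)v^2-\kappa\|v\|_2^2$ is weakly sequentially lower semicontinuous. Consequently $J''(\bar u)v^2+\kappa(1-\|v\|_2^2)\le0$. As $\|v\|_2\le1$, this contradicts (3.2) if $v\ne0$, and it contradicts $\kappa>0$ if $v=0$. $\square$

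The next two lemmas hold for every $\kappa\ge0$. Let $\|u_1\|_3,\|u_2\|_3\le R$ and $v=u_1-u_2$. Let $\phi\in\Phi$, and let $\psi$ and $Z$ be as in Lemma 2.3. For $\chi\in\{0,\psi,\phi\}$ we set $d^\chi=y_{u_1}^\chi-y_{u_2}^\chi$. By (2.4),

$$|d^\chi|\le K|v|.\tag{3.4}$$

**Lemma 3.2** *There is a constant $C_1$, depending only on $R$, $M$, and the data, such that for every number $k\ge0$*

$$|d^\phi-d^\psi|\le Kg_k,\qquad g_k:=C_1\min\{Z,1\}\,|d^\psi|+2k\,(2Z-1)^++2\,(|v|-k)^+.\tag{3.5}$$

**Proof** Replacing $\phi$ by $T_j\phi$ with $j\ge M$ leaves $\psi$ unchanged and does not increase $Z$ or $g_k$. It therefore suffices to treat bounded $\phi$, with $C_1$ independent of the bound, and to let $j\to\infty$. Put

$$a^\chi=\int_0^1f_y(x,t,y_{u_2}^\chi+sd^\chi)\,ds\ge-c_f.$$

The functions $e=d^\phi-d^\psi$ and $\zeta=Kg_k\ge0$ belong to $W(0,T)$, vanish at $t=0$, and solve

$$\partial_te-\Delta e+a^\phi e=(a^\psi-a^\phi)d^\psi,\qquad\partial_t\zeta-\Delta\zeta-c_f\zeta=g_k.\tag{3.6}$$

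*The set $\{Z<1\}$.* Here (2.4) gives $|y_{u_i}^\phi-y_{u_i}^\psi|\le e^{c_fT}Z\le e^{c_fT}$. Thus all four states are bounded on this set by a constant independent of $\phi$. By (A2), we can fix $C_1$ such that

$$|(a^\psi-a^\phi)d^\psi|\le C_1Z|d^\psi|\le g_k\qquad\text{on }\{Z<1\}.\tag{3.7}$$

*The set $\{Z\ge1\}$.* Since $S(t-s)Z(s)=Z(t)$ and $S(t-s)1=1$, positivity gives

$$K\big[(2Z-1)^+\big]\ge K[2Z-1]=(2Z-1)\,K1\qquad\text{in }Q.$$

Together with (3.4), this shows

$$\zeta\ge2K\big[k+(|v|-k)^+\big]\ge2K|v|\ge|e|\qquad\text{on }\{Z\ge1\}.\tag{3.8}$$

Now let $\eta=(e-\zeta)^+$. Where $\eta>0$, we have $e>0$ and, by (3.8), $Z<1$. At these points (3.7) implies

$$-a^\phi e+(a^\psi-a^\phi)d^\psi-c_f\zeta-g_k\le c_f(e-\zeta)=c_f\eta.$$

We subtract the equations (3.6) and test with $\eta$. This gives $\frac12\|\eta(t)\|_2^2\le c_f\int_0^t\|\eta(s)\|_2^2\,ds$, so $\eta=0$ by Gronwall's lemma. The same argument applies to $-e$. $\square$

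**Lemma 3.3** *Let $D_\phi=J_\phi-J$ and $F_\phi(u)=J_\phi(u)-\frac\kappa2\|u\|_2^2$. Then*

$$|D_\phi(u_1)-D_\phi(u_2)|\le C\min\{\omega(\phi),\vartheta(\phi)\}\,\|v\|_2.\tag{3.9}$$

*If $v$ is bounded, then also*

$$|D_\phi(u_1)-D_\phi(u_2)|\le C\big(\omega(\phi)\,\|y_{u_1}-y_{u_2}\|_\gamma+\omega(\phi)^2\|v\|_\infty\big).\tag{3.10}$$

*Moreover, there is a function $h_\phi\ge0$, independent of $u_1$ and $u_2$, such that*

$$|F_\phi(u_1)-F_\phi(u_2)|\le\int_Qh_\phi|v|\,dx\,dt,\qquad\|h_\phi\|_4\le C(1+\|\phi\|_1).\tag{3.11}$$

**Proof** We write $\omega=\omega(\phi)$, $\vartheta=\vartheta(\phi)$, $m^\chi=\frac12(y_{u_1}^\chi+y_{u_2}^\chi)$, and

$$\ell^\chi(z)=\int_Q(m^\chi-y_Q)z\,dx\,dt+\gamma\int_\Omega(m^\chi(T)-y_\Omega)z(T)\,dx.$$

Then $F_\chi(u_1)-F_\chi(u_2)=\ell^\chi(d^\chi)$. Hence

$$\begin{aligned}D_\phi(u_1)-D_\phi(u_2)&=\ell^0(d^\psi-d^0)+(m^\psi-m^0,d^\psi)_\gamma+\ell^\psi(d^\phi-d^\psi)+(m^\phi-m^\psi,d^\phi)_\gamma\\&=:I_1+I_2+I_3+I_4.\end{aligned}$$

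For $\chi\in\{0,\psi\}$, the functions $K^*|m^\chi-y_Q|$ and $m^\chi(T)-y_\Omega$ are bounded by $C$. With (2.3) we obtain

$$|z|\le Kg,\ g\ge0\quad\Longrightarrow\quad|\ell^\chi(z)|\le C\|g\|_1\qquad(\chi\in\{0,\psi\}).\tag{3.12}$$

*Step 1: the bounded part of $\phi$.* Let $w=\sum_{i=1}^2|y_{u_i}^\psi-y_{u_i}|$. By (2.4) and (2.7), $w\le CS|\psi|\le C$ and $\|w\|_\gamma\le C\omega$. The difference $d^\psi-d^0$ solves the first equation of (3.6) with $(\psi,0)$ in place of $(\phi,\psi)$, and $|a^\psi-a^0|\le Cw$. Lemma 2.1 gives $|d^\psi-d^0|\le CK(w|d^0|)$. In particular,

$$\|d^\psi\|_\gamma\le C\|d^0\|_\gamma.\tag{3.13}$$

By (3.12), $|I_1|+|I_2|\le C(w,|d^0|+|d^\psi|)_\gamma$. We estimate this product once by the Cauchy–Schwarz inequality and once by (3.4) and (2.6):

$$|I_1|+|I_2|\le C\min\{\omega\|d^0\|_\gamma,\ \|\phi\|_1\|v\|_2\}.\tag{3.14}$$

*Step 2: the remainder of $\phi$.* Put $A=\int_Q(2Z-1)^+dx\,dt$ and $b=\|(|\phi|-M)^+\|_1$. From $(2Z-1)^+\le Z^2$ we get $A\le C\omega^2$. Also $\|Z(t)\|_1\le b$ for all $t$, and (2.2) gives $Z(t)\le\frac12$ for $t\ge Cb^{2/n}$. Thus $A\le Cb^{1+2/n}$, and altogether

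$$A\le C\min\{\omega,\vartheta\}^2.\tag{3.15}$$

Lemma 3.2, (3.12), and $|m^\phi-m^\psi|\le CZ$ yield, for every $k\ge0$,

$$|I_3|+|I_4|\le C\Big((Z,|d^\psi|+|d^\phi|)_\gamma+kA+\|(|v|-k)^+\|_1\Big).\tag{3.16}$$

*Step 3: proof of (3.9).* By (3.4), (2.3), (2.6), and (2.7), the product in (3.16) is at most $C\min\{\omega,\|\phi\|_1\}\|v\|_2$. Since $(|v|-k)^+\le v^2/(4k)$, the infimum over $k>0$ of the sum of the other two terms is at most $A^{1/2}\|v\|_2$. Now (3.9) follows from (3.14), (3.15), and $\|d^0\|_\gamma\le C\|v\|_2$.

*Step 4: proof of (3.10).* Choose $k=\|v\|_\infty$. Then $(|v|-k)^+=0$ and $g_k\le C_1|d^\psi|+4kZ$. By (3.5), (2.3), (2.7), and (3.13),

$$\|d^\phi\|_\gamma\le C(\|d^0\|_\gamma+k\omega).$$

So the right-hand side of (3.16) is at most $C(\omega\|d^0\|_\gamma+k\omega^2)$. Adding (3.14) gives (3.10).

*Step 5: proof of (3.11).* We have $\ell^\phi(d^\phi)=\ell^0(d^\phi)+(m^\phi-m^0,d^\phi)_\gamma$ and $|m^\phi-m^0|\le CS|\phi|$. By (3.4), (3.12), and (2.6), we can take $h_\phi=C(1+q_\phi)$. $\square$

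**Proof of Theorem 3.1** Take $\delta,\rho$ from Lemma 3.1 and $R=\|\bar u\|_3+\rho$, and put $\epsilon=\min\{\omega(\phi),\vartheta(\phi)\}$. Let $u\in\mathcal U_\rho$ be a local minimizer of $(P_\phi)$ or a minimizer of $J_\phi$ in $\mathcal U_\rho$. For small $\theta>0$ and $u_\theta=u+\theta(\bar u-u)$, estimate (3.9) gives

$$0\le J_\phi(u_\theta)-J_\phi(u)\le J(u_\theta)-J(u)+C\theta\epsilon\|u-\bar u\|_2.$$

We divide by $\theta$ and let $\theta\to0$ to obtain

$$\delta\|u-\bar u\|_2^2\le J'(u)(u-\bar u)\le C\epsilon\|u-\bar u\|_2.$$

This is the first estimate of (3.3). The second follows from (2.7) and $|y_u-\bar y|\le K|u-\bar u|$.

It remains to prove existence. Let $\epsilon\le1$. Then $\|\phi\|_1\le C$, because $\|\phi\|_1$ is bounded both by $\vartheta(\phi)$ and by $M|\Omega|+|\Omega|^{1/2}\omega(\phi)$. By Lemma 2.3, $J_\phi$ has a minimizer $u$ in $\mathcal U_\rho$. Put

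$$b=|\bar u|+h_\phi/\kappa,\qquad\hat u=\bar u+\operatorname{Proj}_{[-b,b]}(u-\bar u).$$

The control $\hat u$ lies pointwise between $\bar u$ and $u$, so $\hat u\in\mathcal U_\rho$. Where $u>\hat u$ we have $\kappa\hat u\ge h_\phi$, and where $u<\hat u$ we have $\kappa\hat u\le-h_\phi$. Therefore

$$\tfrac\kappa2(u^2-\hat u^2)\ge h_\phi|u-\hat u|+\tfrac\kappa2(u-\hat u)^2.$$

With (3.11) we find $0\ge J_\phi(u)-J_\phi(\hat u)\ge\frac\kappa2\|u-\hat u\|_2^2$. Thus $|u-\bar u|\le b$, and

$$\|u-\bar u\|_3\le\|u-\bar u\|_2^{1/3}\|b\|_4^{2/3}\le C\epsilon^{1/3}.$$

For small $\epsilon$ this is less than $\rho$, so $u$ is a local minimizer of $(P_\phi)$. $\square$

**Corollary 3.1** *Under the assumptions of Theorem 3.1, let $\phi\in\Phi$, and let $u_\phi\in\mathcal U_\rho$ be a local minimizer of $(P_\phi)$. If $1\le p<\infty$ and $\|\phi\|_p\le1$, then*

$$\|u_\phi-\bar u\|_2\le C_p\|\phi\|_p^{\min\{1,\frac{p(n+2)}{2n}\}}.\tag{3.17}$$

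*If $\|\phi\|_\infty\le M$, then $\|u_\phi-\bar u\|_2\le L\|\phi\|_1$ and*

$$c\|\phi\|_*\le\|u_\phi-\bar u\|_2+\|y^\phi-\bar y\|_\gamma\le2L\|\phi\|_*.\tag{3.18}$$

**Proof** The upper bounds follow from (3.3) and $(|\phi|-M)^+\le M^{1-p}|\phi|^p$. If $\|\phi\|_\infty\le M$, then $w=y^\phi-\bar y$ solves $\partial_tw-\Delta w=u_\phi-\bar u-aw$, $w(0)=\phi$, with $\|a\|_\infty\le C$. Duhamel's formula gives $\|S\phi\|_2\le C(\|w\|_2+\|u_\phi-\bar u\|_2)$, and (2.5) yields the lower bound. $\square$

## 4 Lipschitz Stability of States and Stability of Controls. Case $\kappa=0$

Now $\alpha$ and $\beta$ are finite, so the lemmas above apply with a single $R$ to all admissible controls. Let $\bar u$ be stationary and set $\mathcal V_\rho=\{u\in\mathcal U_{ad}:\|y_u-\bar y\|_\infty\le\rho\}$. We use two growth conditions, each with some $\delta,\rho>0$:

$$J(u)-J(\bar u)\ge\delta\|y_u-\bar y\|_\gamma^2\qquad\forall u\in\mathcal V_\rho,\tag{4.1}$$

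$$J'(u)(u-\bar u)\ge\delta\|y_u-\bar y\|_\gamma^2\qquad\forall u\in\mathcal V_\rho.\tag{4.2}$$

Both are known to follow from the second order condition assumed in [6].

**Theorem 4.1** *Let $\bar u$ be stationary and let $\mu,\tau>0$. Suppose that*

$$J''(\bar u)v^2\ge\mu\|z_{\bar u,v}\|_\gamma^2\tag{4.3}$$

*for all $v\in L^2(Q)$ that satisfy (3.1), vanish where $|\bar\varphi|>\tau$, and obey $J'(\bar u)v\le\tau(\|z_{\bar u,v}\|_1+\gamma\|z_{\bar u,v}(T)\|_1)$. Then (4.1) and (4.2) hold for some $\delta,\rho>0$.*

Inequality (4.1) is due to Casas and Mateos [4]; see [6, Theorem 4.1]. Inequality (4.2) is [6, Lemma 4.3] combined with the mean value theorem. We also need the following standard estimate; cf. [10, Lemma 5].

**Lemma 4.1** *For all $u,\hat u\in\mathcal U_{ad}$,*

$$\|z_{\hat u,u-\bar u}\|_\gamma\le C\|y_u-\bar y\|_\gamma,\qquad|J''(\hat u)(u-\bar u)^2|\le C\|y_u-\bar y\|_\gamma^2.\tag{4.4}$$

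**Proof** The function $d=y_u-\bar y$ solves $\partial_td-\Delta d+ad=u-\bar u$ with $\|a\|_\infty\le C$. Put $\hat a=f_y(x,t,y_{\hat u})$. Then $w=z_{\hat u,u-\bar u}-d$ solves $\partial_tw-\Delta w+\hat aw=(a-\hat a)d$, $w(0)=0$. Lemma 2.1 gives $|w|\le CK|d|$, which proves the first estimate. The second follows from (2.1), since $y_{\hat u}$ and $\varphi_{\hat u}$ are bounded uniformly in $\hat u\in\mathcal U_{ad}$. $\square$

**Theorem 4.2** *Let $\kappa=0$ and let $\bar u$ be stationary.*

1. *Assume (4.1). There are $L,\varepsilon_0>0$ such that, for all $\phi\in\Phi$, every $u_\phi\in\mathcal V_\rho$ with $J_\phi(u_\phi)\le J_\phi(\bar u)$ satisfies*

$$\|y^\phi-\bar y\|_\gamma+\Big(\int_Q|\bar\varphi|\,|u_\phi-\bar u|\,dx\,dt\Big)^{1/2}\le L\,\omega(\phi).\tag{4.5}$$

   *The functional $J_\phi$ attains its minimum in $\mathcal V_\rho$. If $\omega(\phi)<\varepsilon_0$, each of these minimizers is a strong local minimizer of $(P_\phi)$.*

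2. *Assume (4.2). There is $L>0$ such that, for all $\phi\in\Phi$, every local minimizer $u_\phi\in\mathcal V_\rho$ of $(P_\phi)$ satisfies (4.5).*

**Proof** Write $u=u_\phi$, $\omega=\omega(\phi)$, and $\xi=\|y_u-\bar y\|_\gamma$. Stationarity gives $\bar\varphi(u-\bar u)\ge0$ a.e., so the integral in (4.5) equals $J'(\bar u)(u-\bar u)$.

*Part 1.* By (4.1), $J_\phi(u)\le J_\phi(\bar u)$, and (3.10),

$$\delta\xi^2\le J(u)-J(\bar u)\le D_\phi(\bar u)-D_\phi(u)\le C\big(\omega\xi+(\beta-\alpha)\omega^2\big).$$

Hence $\xi\le C\omega$ and $J(u)-J(\bar u)\le C\omega^2$. By (2.7), $\|y^\phi-\bar y\|_\gamma\le C\omega$. Taylor's formula and (4.4) give

$$J'(\bar u)(u-\bar u)\le J(u)-J(\bar u)+C\xi^2\le C\omega^2.$$

This proves (4.5).

By Theorem 2.1, $\mathcal V_\rho$ is weakly sequentially compact in $L^3(Q)$. So $J_\phi$ has a minimizer $u$ in $\mathcal V_\rho$ by Lemma 2.3. To show its strong local optimality, we use the following fact:

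> If $\chi\in\Phi$, $u_k,\tilde u\in\mathcal U_{ad}$, and $y_{u_k}^\chi\to y_{\tilde u}^\chi$ in $L^2(Q)$, then $y_{u_k}\to y_{\tilde u}$ in $L^\infty(Q)$.

Indeed, by Lemma 2.3, every weak accumulation point of $(u_k)$ has the state $y_{\tilde u}^\chi$. By the state equation it equals $\tilde u$. Thus $u_k\rightharpoonup\tilde u$, and Theorem 2.1 applies.

With $\chi=0$, this fact and $\xi\le C\omega$ provide $\varepsilon_0>0$ such that $\|y_u-\bar y\|_\infty<\rho$ whenever $\omega<\varepsilon_0$. With $\chi=\phi$, it then shows that every admissible $\hat u$ with sufficiently small $\|y_{\hat u}^\phi-y_u^\phi\|_\infty$ belongs to $\mathcal V_\rho$. Hence $u$ is a strong local minimizer.

*Part 2.* Let $u_\theta=u+\theta(\bar u-u)$. Integrating the first estimate of (4.4) along this segment gives $\|y_{u_\theta}-y_u\|_\gamma\le C\theta\xi$. For small $\theta>0$, local optimality and (3.10) imply

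$$0\le J_\phi(u_\theta)-J_\phi(u)\le J(u_\theta)-J(u)+C\theta(\omega\xi+\omega^2).$$

We divide by $\theta$, let $\theta\to0$, and use (4.2):

$$\delta\xi^2\le J'(u)(u-\bar u)\le C(\omega\xi+\omega^2).$$

Again $\xi\le C\omega$. The mean value theorem and (4.4) give $J'(\bar u)(u-\bar u)\le J'(u)(u-\bar u)+C\xi^2\le C\omega^2$. Together with (2.7), this is (4.5). $\square$

For the controls we use the same level set condition as [6]; see also [7]:

$$\exists\lambda\in(0,1],\ C_\lambda>0:\qquad|\{(x,t)\in Q:|\bar\varphi(x,t)|\le\varepsilon\}|\le C_\lambda\varepsilon^\lambda\quad\forall\varepsilon>0.\tag{4.6}$$

**Theorem 4.3** *In either case of Theorem 4.2, assume also (4.6). There is $L_\lambda$ such that, for all $\phi\in\Phi$, the controls $u_\phi$ considered there satisfy*

$$\|u_\phi-\bar u\|_{L^1(Q)}\le L_\lambda\,\omega(\phi)^{\frac{2\lambda}{1+\lambda}}.\tag{4.7}$$

**Proof** Split $Q$ into $\{|\bar\varphi|\le\varepsilon\}$ and its complement. By (4.5) and (4.6),

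$$\|u_\phi-\bar u\|_1\le(\beta-\alpha)C_\lambda\varepsilon^\lambda+\varepsilon^{-1}L^2\omega(\phi)^2.$$

Choose $\varepsilon=\omega(\phi)^{2/(1+\lambda)}$, or let $\varepsilon\to0$ if $\phi=0$. $\square$

**Remark 4.1** Suppose that $\bar u$ is the only global minimizer of (P) and satisfies (4.1). By weak compactness, $J-J(\bar u)$ has a positive lower bound on $\mathcal U_{ad}\setminus\mathcal V_\rho$. Hence (4.1) holds on all of $\mathcal U_{ad}$ with a smaller $\delta$, as observed in [11, Lemma 3.4]. In this case (4.5), and under (4.6) also (4.7), hold for every global minimizer of $(P_\phi)$ and every $\phi\in\Phi$, however large.

## 5 Problems for Which the Estimates Are Sharp

In this section $y_0=0$, $\gamma=0$, and $c_f=0$.

### 5.1 The Size of the Perturbation

The range of $p$ in (1.3) is exact for the states. If $p\ge1$ lies outside it, then $H^1(\Omega)\not\subset L^{p'}(\Omega)$. So there are bounded functions $\phi_k$ with $\|\phi_k\|_p\to0$ and $\|\phi_k\|_*\to\infty$. For $f=0$ we have $y_u^{\phi_k}=S\phi_k+Ku$. By (2.5), these states diverge in $L^2(Q)$, uniformly for $\|u\|_3\le R$.

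The second term of (1.2) cannot be omitted either.

**Theorem 5.1** *Let $\Omega=(-\pi,\pi)^n$, $T=1$, $f(y)=e^y-1$, and $\phi_k=\sqrt k\cos(kx_1)$. Then $\|\phi_k\|_*\to0$, but $\inf_{\|u\|_3\le R}\|y_u^{\phi_k}\|_2\to\infty$ for every $R>0$.*

**Proof** Since $\phi_k$ is a Neumann eigenfunction with eigenvalue $k^2$, we have $\|\phi_k\|_*\le Ck^{-1/2}$. Both

$$S\phi_k+t+K|u|\qquad\text{and}\qquad-\log\big(t+e^{-\sqrt k}\big)+t+K|u|$$

are supersolutions of (1.1). Hence $y=y_u^{\phi_k}$ satisfies $y(k^{-2})\le\min\{e^{-1}\phi_k,2\log k\}+C$. We use the first bound where $\phi_k<0$ and the second elsewhere, and obtain

$$\int_\Omega y(k^{-2})\,dx\le-c\sqrt k+C(1+\log k).$$

Moreover, $\frac d{dt}\int_\Omega y\,dx\le\int_\Omega(1+|u|)\,dx$. So $\int_\Omega y(t)\,dx\to-\infty$, uniformly in $t\in[k^{-2},1]$ and in $u$. $\square$

### 5.2 The Exponent for $\kappa>0$

Keep the equation of Theorem 5.1 with $n=3$. Let $\kappa=1$, $\alpha=-\infty$, and $\beta=\infty$. Put $\bar u=1-t$ and $y_Q=\bar y+1+(1-t)e^{\bar y}$. Then $\bar\varphi=t-1=-\bar u$, so $\bar u$ is stationary. Since $\bar\varphi\le0$, formula (2.1) gives $J''(\bar u)v^2\ge\|v\|_2^2$. Thus Theorem 3.1 applies.

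**Theorem 5.2** *For this problem and $1\le p<6/5$, the exponent $5p/6$ in (3.17) cannot be replaced by a larger one, even for $\phi\in C_c^\infty(\Omega)$.*

**Proof** Fix $b\in C_c^\infty(\mathbb R^3)$ with $0\le b\le1$ and $b=1$ on the unit ball $B_1$. For small $r>0$ set

$$A=2\log(1/r),\qquad\phi(x)=A\,b\big(x/(r\sqrt A)\big).$$

Then $\|\phi\|_p=CA^{1+3/(2p)}r^{3/p}\to0$, and Theorem 3.1 provides a local minimizer $u_\phi\in\mathcal U_\rho$.

The time-independent function $\phi$ is the state for the initial datum $\phi$ and the control $-\Delta\phi+f(\phi)$, whose modulus is at most $Cr^{-2}$. By (2.4) and (2.3), $|y^\phi-\phi|\le C$ for $t\le r^2$. Therefore

$$cr^{-2}\le e^{y^\phi}\le Cr^{-2}\qquad\text{in }Q_r=B_r\times(0,r^2).$$

As $\phi$ is bounded and there are no constraints, $-u_\phi$ equals the adjoint state of $(P_\phi)$ at $u_\phi$. Subtracting the adjoint equations, we see that $q=\bar u-u_\phi$ solves

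$$-\partial_tq-\Delta q+e^{y^\phi}q=y^\phi-\bar y+(1-t)\big(e^{y^\phi}-e^{\bar y}\big).$$

For small $r$, the right-hand side is at least $cr^{-2}$ in $Q_r$. We test with $\chi(x/r,t/r^2)$, where $0\le\chi\in C_c^\infty(B_1\times(0,1))$ and $\chi\ne0$. This gives $cr^3\le Cr^{-2}r^{5/2}\|q\|_2$, that is, $\|u_\phi-\bar u\|_2\ge cr^{5/2}$. Hence $\|u_\phi-\bar u\|_2/\|\phi\|_p^s\to\infty$ for every $s>5p/6$. $\square$

### 5.3 The Exponent for $\kappa=0$

Let $\Omega=(-\frac\pi2,\frac\pi2)^2$, $T=2$, $f=0$, $\kappa=0$, and $\beta=-\alpha=1$. Each problem $(P_\phi)$ is strictly convex and has a unique solution $u_\phi$. Condition (4.3) holds with $\mu=1$.

**Theorem 5.3** *For every $\lambda\in[\frac13,1]$ there are $y_Q\in L^\infty(Q)$ and smooth functions $\phi_j\ne0$ with $\|\phi_j\|_\infty\to0$ such that (4.6) holds and*

$$\|u_{\phi_j}-\bar u\|_1\ge c\,\|\phi_j\|_*^{\frac{2\lambda}{1+\lambda}}.$$

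*If $\lambda\in[\frac13,\frac12]\cup\{1\}$, the $\phi_j$ are multiples of one function, so $\|\cdot\|_*$ can be replaced by any $L^p(\Omega)$-norm.*

**Proof** We prescribe a function $\bar\varphi$ with bounded $\partial_t\bar\varphi$ and $\Delta\bar\varphi$, with $\partial_\nu\bar\varphi=0$, and with $\bar\varphi(2)=0$. We then define $\bar u=-\operatorname{sign}\bar\varphi$ and $y_Q=\bar y+\partial_t\bar\varphi+\Delta\bar\varphi$. Thus $\bar u$ solves (P) and has the adjoint state $\bar\varphi$. With $\Psi=K^*S\phi$, every admissible $\bar u+v$ satisfies

$$E(v):=J_\phi(\bar u+v)-J_\phi(\bar u)=\int_Q\big(|\bar\varphi||v|+\Psi v\big)\,dx\,dt+\tfrac12\|Kv\|_2^2.$$

Suppose that $|\Psi|\le|\bar\varphi|+h$ for a number $h>0$. Then $-h\|u_\phi-\bar u\|_1\le E(u_\phi-\bar u)\le E(v)$, and so

$$\|u_\phi-\bar u\|_1\ge-E(v)/h\qquad\text{whenever }\bar u+v\in\mathcal U_{ad}.\tag{5.1}$$

*Case I: $\lambda=1$.* The function $\bar\varphi=t(2-t)$ satisfies (4.6). Take $\phi=-\varepsilon$ with $0<\varepsilon<1$. Then $\Psi=-\varepsilon(2-t)$, and we can use $h=2\varepsilon$. The characteristic function $v$ of $\{t<\varepsilon/4\}$ satisfies $E(v)\le-\frac3{16}|\Omega|\varepsilon^2+\frac1{16}|\Omega|\varepsilon^2$. So (5.1) gives $\|u_\phi-\bar u\|_1\ge|\Omega|\varepsilon/16$.

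*Case II: $\frac13\le\lambda\le\frac12$.* Let $\sigma=1/\lambda\in[2,3]$ and define

$$d_1=\tfrac16,\qquad r_j=d_j^{2/(\sigma-1)}\le d_j,\qquad d_{j+1}=r_j^2.$$

The intervals $I_j=[d_j,5d_j]\subset(0,1)$ are disjoint. Choose $g_0\in C^2[0,\frac\pi2]$, positive on $(0,\frac\pi2]$, with $g_0(s)=s^\sigma$ on $[0,1]$ and $g_0'(\frac\pi2)=0$. Choose $\chi\in C_c^\infty(1,5)$ with $0\le\chi\le1$ and $\chi=1$ on $[2,4]$. Let $g=g_0$ outside the intervals $I_j$, and

$$g(s)=\big(1-\chi(s/d_j)\big)s^\sigma+\chi(s/d_j)\big(|s-3d_j|^\sigma+r_j^\sigma\big)\qquad\text{on }I_j.$$

Then $|g^{(i)}(s)|\le Cs^{\sigma-i}$ for $i=0,1,2$, so the odd extension of $g$ belongs to $W^{2,\infty}$. We take $\bar\varphi=(2-t)g(x_1)$.

To verify (4.6), note that $g\ge c(|s-3d_j|^\sigma+r_j^\sigma)$ on $I_j$ and $g\ge cs^\sigma$ elsewhere. Outside $[0,C\varepsilon^\lambda]$, the set $\{s>0:g(s)\le\varepsilon\}$ is therefore contained in those $I_j$ with $d_j>\varepsilon^\lambda$ and $r_j\le C\varepsilon^\lambda$. It meets each of them in measure at most $C\varepsilon^\lambda$. Their number is bounded, because $d_{j+1}\le r_j/6\le d_j/6$. Hence

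$$|\{|\bar\varphi|\le\varepsilon\}|\le C\int_0^2\Big(\frac{\varepsilon}{2-t}\Big)^\lambda dt\le C\varepsilon^\lambda.$$

Let $\phi_j=-\varepsilon_j\sin x_1$ with $\varepsilon_j=Ar_jd_j$, where $A$ will be fixed below. Then $\Psi=-\varepsilon_jp(t)\sin x_1$ with $0<p(t)=\int_t^2e^{t-2s}ds\le2-t$ for $t<2$. Let $v=\operatorname{sign}x_1$ where $\big||x_1|-3d_j\big|<r_j$, and $v=0$ elsewhere. The control $\bar u+v$ is admissible, and

$$\int_Q|\bar\varphi||v|\,dx\,dt\le Cr_j^{\sigma+1}=Cr_j^2d_j^2,\qquad\int_Q\Psi v\,dx\,dt\le-cAr_j^2d_j^2.$$

Expand $v$ in the Neumann eigenfunctions $\sin(ix_1)$, $i$ odd. Its coefficients are bounded by $C\,i\,r_jd_j$, so those of $(Kv)(t)$ are bounded by $Cr_jd_j/i$. Thus $\|Kv\|_2^2\le Cr_j^2d_j^2$. These constants do not depend on $A$, and we fix $A$ so large that $E(v)\le-r_j^2d_j^2$.

We claim that $g(s)\ge\varepsilon_js$ for $s\ge Nd_j$, provided that $N>5$ is fixed sufficiently large and $j$ is large. Outside the intervals $I_i$, this follows from $g(s)\ge cs^3$ and $\varepsilon_j\le Ad_j^2$. On $I_i$ with $i<j$, it follows from $g\ge cr_{j-1}^3$ and $\varepsilon_j\le Ar_{j-1}^4$. We can therefore take $h=2N\varepsilon_jd_j$, and (5.1) gives $\|u_{\phi_j}-\bar u\|_1\ge cr_j$. Since $\varepsilon_j=Ar_j^{(\sigma+1)/2}$, we have $r_j=c\,\varepsilon_j^{2\lambda/(1+\lambda)}$.

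*Case III: $\frac12<\lambda<1$.* Define $m>4$ by $\lambda=\frac12+\frac2m$. Choose $g\in C^2(\bar\Omega)$ with $g=|x|^m$ for $|x|\le\frac12$, with $0<g\le1$ elsewhere, and constant near $\Gamma$. We take $\bar\varphi=(2-t)(t^2-g(x))$.

For $t\ge\frac32$ we have $|\bar\varphi|\ge2-t$. For fixed $x$, the set of $t<\frac32$ with $|\bar\varphi|\le\varepsilon$ has length at most $C\min\{\varepsilon^{1/2},\varepsilon|x|^{-m/2}\}$. Integration in $x$ gives (4.6).

For small $r>0$ put $\tau=r^{m/2}$, so that $\sqrt\tau=o(r)$. Fix a nonzero $b_0\in C_c^\infty(\mathbb R^2)$ with $0\le b_0\le1$. Let $b$ be a sum of translates of $b_0(\cdot/\sqrt\tau)$ with disjoint supports in $\{r<|x|<2r\}$, their number being comparable to $r^2/\tau$. Then $\|b\|_1$, $\|b\|_2^2$, $\tau\|\nabla b\|_2^2$, and $\tau^2\|\Delta b\|_2^2$ are all comparable to $r^2$. For $\phi=-A\tau^2\Delta b$ we have

$$\|\phi\|_\infty\le CA\tau,\qquad\|\phi\|_*\le CA\tau^{3/2}r=CA\tau^{1+\lambda},\qquad\Psi(t)=\tfrac12A\tau^2\big(S(t)b-S(4-t)b\big).$$

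In particular, we can use $h=A\tau^2$.

Let $N=2^{m/2}$. On the support of $b$ we have $\bar u=1$ for $t<\tau$ and $\bar u=-1$ for $t>N\tau$. Put $v=-b$ on $(0,\tau)$, $v=b$ on $(N\tau,(N+1)\tau)$, and $v=0$ at all other times. Then $\bar u+v$ is admissible and $\int_Q|\bar\varphi||v|\le C\tau^3r^2$. With $V(t)=\int_0^tv(s)\,ds$ we have $Kv=\partial_tKV$. Testing the heat equation for $KV$ with $\partial_tKV$ gives

$$\|Kv\|_2^2\le\|V\|_2^2\le C\tau^3r^2.$$

The function $B(t)=\int_\Omega b\,S(t)b\,dx=\sum_ib_i^2e^{-\mu_it}$ is convex and nonincreasing. Jensen's inequality with the weights $\mu_ib_i^2$ gives

$$-B'(2\tau)\ge\|\nabla b\|_2^2\exp\big(-2\tau\|\Delta b\|_2^2/\|\nabla b\|_2^2\big)\ge cr^2/\tau.$$

For $0<t<\tau$ it follows that $B(t)-B(t+N\tau)\ge B(\tau)-B(2\tau)\ge cr^2$. Consequently

$$\int_Q\Psi v\,dx\,dt=-\frac{A\tau^2}2\int_0^\tau\big[B(t)-B(t+N\tau)+B(4-t-N\tau)-B(4-t)\big]dt\le-cA\tau^3r^2.$$

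We fix $A$ so large that $E(v)\le-\tau^3r^2$. Then (5.1) yields

$$\|u_\phi-\bar u\|_1\ge\frac{\tau r^2}A=\frac{\tau^{2\lambda}}A\ge c\|\phi\|_*^{\frac{2\lambda}{1+\lambda}}.$$

Letting $r\to0$ produces the required sequence. $\square$

**Remark 5.1** We do not know whether the exponent in (4.7) is optimal for $\lambda<\frac13$. For $\frac12<\lambda<1$, we also do not know whether it can be improved when $\phi$ is measured in a stronger norm, such as that of $L^2(\Omega)$.
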